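# Independent Vector Analysis: Identification Conditions and Lower Bounds for the Entropy Rate Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Fu, Phlypo, and Adalı posed independent vector analysis (IVA) with arbitrary sample dependence as the minimization of entropy rates, and derived identification conditions from the Fisher information matrix. We determine exactly when the entropy rate objective itself separates the sources. Suppose that $V$ samples have power and Fisher information $O(V)$. Then the objective has a nonseparating global minimum if and only if two sources come within relative entropy $o(V)$ of a nonidentifiable pair after subtracting random shifts that carry $o(V)$ nats. Otherwise it obeys a lower bound that is uniform in $V$ and in the source distributions. No stationarity, mixing, or log-concavity is assumed. The shifts cannot be omitted: we construct identifiable ergodic sources whose Cramér-Rao bound is the smallest possible for white signals at their signal-to-noise ratio, yet whose objective is constant over all orthogonal mixtures. The proof also characterizes near-equality in the Shannon-Stam inequality, uniformly in the dimension.

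## I. Motivation and Introduction

The general formulation of IVA in [1] allows any dependence between the samples of a source. It has two ingredients. The first is an objective function, the sum of the entropy rates of the estimated sources minus a log-determinant term. The second is a set of identification conditions and performance bounds obtained from the Fisher information matrix (FIM). According to these conditions, separation fails only when two sources have Gaussian components, in the same subset of datasets, whose covariances agree up to scaling.

One would like to join the two ingredients and conclude that the objective separates all sources that satisfy the conditions. The FIM does not give this conclusion, because it describes a neighborhood of the solution that may shrink as $V$ grows. The Darmois-Skitovich theorem does not give it either. That theorem needs independent outputs, whereas the objective cannot distinguish independent outputs from outputs that share $o(V)$ nats.

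We show that the conclusion is false and find the condition that replaces it. The objective is blind to additive components of vanishing information rate, and our main result is that *it has no other blind spot*.

Section II reviews related results, and Sections III and IV fix the notation and the problem. The identification conditions are proved in Section V. Section VI turns them into uniform lower bounds. Section VII compares the objective with the induced Cramér-Rao lower bound (iCRLB) in an example. Open questions close the paper.

## II. Review of Existing Results

We group earlier work by the amount of dependence that it allows between the outputs.

### A. Exact independence

Identification in independent component analysis (ICA) rests on the Darmois-Skitovich theorem [2], or on the equality case of the entropy power inequality [3]. The conditions of [1] extend the ICA conditions to several datasets and dependent samples.

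### B. Small dependence in a fixed dimension

Stability of the entropy power inequality as the deficit tends to zero is studied in [4]–[6]. Stability of Bernstein's theorem for vectors is proved in [7]. These results do not reach our setting, where the dimension grows and the deficit may be unbounded.

### C. Small dependence per sample

The mutual information rate was proposed as a contrast by Pham [8], and it underlies the framework of [1], [9], [10]. It is known that entropy-singular signals have zero information rate through Gaussian noise; see [11]. Our example uses this phenomenon. The main contribution here is the converse.

Stability estimates that remain useful in high dimension are available for log-concave vectors, with constants depending on a spectral gap or on uniform convexity [12]–[14]. Without such assumptions, closeness to a single Gaussian can fail even in one dimension [13]. Gaussian mixtures also appear as near-extremizers of the logarithmic Sobolev inequality [15]. To our knowledge, no characterization of deficits $o(V)$ was known under power and Fisher information bounds alone, even for two sources in one dataset.

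We borrow three devices: conditioning on a weak Gaussian observation [16], [17], Hermite expansion of nearly additive scores, due to Brown and Barron [18], and the normal form of two projectors [19].

## III. Mathematical Preliminaries

Random matrices are identified with their vectorizations. The Euclidean and Frobenius norms are written $|\cdot|$, the operator norm is $|\cdot|_{\rm op}$, and $\|x\|^2=E|x|^2$. Entropy, mutual information, and relative entropy are $\mathcal H$, $\mathcal I$, and $\mathcal D$. We put $\operatorname{mmse}(x|u)=\|x-E\{x|u\}\|^2$. A density $p$ has score $\phi=-\nabla\log p$ and Fisher matrix $\Gamma=E\{\phi\phi^{\mathsf T}\}$.

For $\lambda>0$, let
$$x^{(\lambda)}=x+\lambda^{-1/2}z,\qquad \iota_\lambda(x)=\mathcal I\{x;x^{(\lambda)}\},$$
where each such observation uses its own independent standard Gaussian $z$.

We use the following standard facts [4], [20], [21]. They hold for vectors with finite second moments, and with finite Fisher information where scores appear.

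- **(F1)** The score of a subvector is the conditional expectation of the corresponding part of the score. The score of $x=s+\sqrt t\,z$ is $E\{z|x\}/\sqrt t$. Moreover, $\Gamma_x\preceq I/t$ and $\operatorname{tr}\Gamma_x\le\operatorname{tr}\Gamma_s$.
- **(F2)** $\mathcal H\{s+\sqrt t z\}-\mathcal H\{s\}=\frac12\int_0^t\operatorname{tr}\Gamma_{s+\sqrt\tau z}\,d\tau$.
- **(F3)** $\mathcal H\{x\}\ge\frac12\log\det(2\pi e\Gamma^{-1})$. By Jensen's inequality, the same bound holds for the conditional entropy of a subvector given the rest, with the corresponding principal block of $\Gamma$.
- **(F4)** $\mathcal I\{x;x^{(\lambda)}|u\}=\frac12\int_0^\lambda\operatorname{mmse}(x|u,x^{(t)})\,dt$. The integrand is nonincreasing and is at most $\operatorname{mmse}(x|u)$. In particular, $\iota_\lambda$ is concave in $\lambda$.

We work with sequences of models and suppress the sequence index. The sample size $V$ may vary arbitrarily along the sequence, and $o(V)$ denotes a quantity whose ratio to $V$ tends to zero.

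A random vector is *bounded* if its dimension and $\|x\|^2$ are $O(V)$. A bounded vector is *negligible* if $\iota_1(x)=o(V)$. By concavity, this is equivalent to $\iota_\lambda(x)=o(V)$ for every fixed $\lambda$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *For a deterministic matrix $B$,*
$$\iota_\lambda(Bx)\le\iota_{\lambda|B|_{\rm op}^2}(x),\qquad \sqrt{\iota_\lambda(x+y)}\le\sqrt{\iota_\lambda(x)}+\sqrt{\iota_\lambda(y)}.$$
*Hence sums and bounded linear images of negligible vectors are negligible. Adding a negligible vector to a bounded one changes $\iota_\lambda$ by $o(V)$.*

*A bounded $x$ is negligible if $\|x\|^2=o(V)$. For any bounded $x$, the vector $Bx$ is negligible if $|B|_{\rm op}=O(1)$ and $|B|^2=o(V)$.*

**Lemma 2.** *For every $\tau>0$,*
$$\int_0^\tau\big[\operatorname{mmse}(x|u,x^{(t)})-\operatorname{mmse}(x|u,w,x^{(t)})\big]dt\le2\,\mathcal I\{x;w|u\}.\tag{1}$$
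*Consequently,*
$$\operatorname{mmse}(x|u,w)\ge\operatorname{mmse}(x|u,x^{(\tau)})-\tfrac2\tau\,\mathcal I\{x;w|u\}.\tag{2}$$

## IV. IVA Problem Formulation and Objective Function

The numbers $K$ of datasets and $N$ of sources are fixed. We observe $X^{[k]}=A^{[k]}S^{[k]}\in\mathbb R^{N\times V}$, with $A^{[k]}$ invertible. The source $S_n\in\mathbb R^{K\times V}$ collects the $n$th rows $s_n^{[k]}$ of the matrices $S^{[k]}$. The sources $S_1,\dots,S_N$ are independent, with scores $\Phi_n$.

The model is *$c$-regular* if
$$\|S_n\|^2\le cV,\qquad\|\Phi_n\|^2\le cV,\qquad 1\le n\le N.$$
This is our only assumption on the sources. By (F1), it holds for any signal of bounded power to which white Gaussian noise of a fixed positive variance is added.

For invertible demixing matrices $W^{[k]}$, put $G^{[k]}=W^{[k]}A^{[k]}$ and $Y^{[k]}=G^{[k]}S^{[k]}$. We abbreviate this to $Y=GS$ and define $Y_n$ like $S_n$. The objective of [1, Eq. (3)] is
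$$\mathcal C_{\rm IVA}(W)=\sum_n\lim_{V\to\infty}\frac{\mathcal H\{Y_n\}}V-\sum_k\log|\det W^{[k]}|.$$
We study the *excess cost*
$$T(G)=\sum_n\mathcal H\{Y_n\}-\mathcal H\{Y\}\ge0,$$
which is the relative entropy between the joint law of the outputs and the product of their laws. Whenever the entropy rates exist,
$$\mathcal C_{\rm IVA}(W)-\mathcal C_{\rm IVA}(A^{-1})=\lim T(G)/V.$$

We call $G$ *separating* if every $G^{[k]}$ is a scaled permutation matrix. For such a $G$, let $\alpha_{l,n}$ be the set of datasets in which source $n$ is sent to output $l$. Then
$$T(G)=\sum_n\Big(\sum_l\mathcal H\{\text{rows }\alpha_{l,n}\text{ of }S_n\}-\mathcal H\{S_n\}\Big).$$
So a misalignment has cost $o(V)$ exactly when the pieces into which it cuts each source share $o(V)$ nats. The remaining question concerns nonseparating $G$.

## V. Identification Conditions for the Objective

For a nonempty $\alpha\subseteq\{1,\dots,K\}$, let $s_\alpha$ be the vectorization of the rows of a source $S$ indexed by $\alpha$.

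**Definition 1 ($\alpha$-Gaussian defect).** For $R\succ0$, let
$$\delta(S,\alpha,R)=\inf_M\Big[\mathcal I\{S;M\}+E\,\mathcal D\big(\operatorname{law}(s_\alpha|s_{\alpha^c},M)\,\big\|\,\mathcal N(M,R)\big)\Big],$$
where $M$ ranges over random vectors in $\mathbb R^{|\alpha|V}$ jointly distributed with $S$. For $m\ne n$ and a nonsingular diagonal $D\in\mathbb R^{|\alpha|\times|\alpha|}$, let
$$\Delta(m,n,\alpha,D)=\inf_{R\succ0}\Big[\delta\big(S_m,\alpha,(I_V\otimes D)R(I_V\otimes D)\big)+\delta(S_n,\alpha,R)\Big].$$

With $M=0$, the first bracket vanishes precisely when $S$ has an $\alpha$-Gaussian component of covariance $R$ in the sense of [1, Definition 1]. Our definition permits a random mean and charges for the information that it carries.

**Theorem 1 (Nonidentifiability by the Entropy Rate Objective).** *For a sequence of $c$-regular models, the following are equivalent.*

1. *There is a nonseparating $G$ with $\liminf T(G)/V=0$.*
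2. *There are $m\ne n$, $\alpha\ne\emptyset$, and $D$ with $\liminf\Delta(m,n,\alpha,D)/V=0$.*

*Proof that 2 implies 1.* Define $G_\theta$ as follows. In each dataset $k\in\alpha$, divide source $m$ by the corresponding entry of $D$, and then rotate sources $m$ and $n$ through the angle $\theta$. Leave everything else unchanged. We claim that, for every $V$,
$$T(G_\theta)\le\Delta(m,n,\alpha,D).\tag{3}$$

By rescaling, assume $D=I$. Choose $R$ and shifts $M_m,M_n$, with $(S_m,M_m)$ independent of $(S_n,M_n)$, and put $M=(M_m,M_n)$. Given $M$, form a reference law with four independent parts. The two $\alpha$-parts are $\mathcal N(M_m,R)$ and $\mathcal N(M_n,R)$, and the two $\alpha^c$-parts keep their true conditional laws.

Under this law, $Y_m$ and $Y_n$ are independent. Mutual information is the least relative entropy to a product law. Hence $\mathcal I\{Y_m;Y_n|M\}$ is at most the sum of the two relative entropy terms in Definition 1. Also,
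$$T(G_\theta)=\mathcal I\{Y_m;Y_n\}\le\mathcal I\{Y_m;Y_n|M\}+\mathcal I\{S_m;M_m\}+\mathcal I\{S_n;M_n\}.$$
This proves (3). Take $\theta=\pi/4$. ∎

*Proof that 1 implies 2.* Pass to a subsequence on which $T(G)=o(V)$. Write $s$ and $y$ for the vectorized sources and outputs.

**Step 1: Reduction to orthogonal $G$.** The functions $t\mapsto\operatorname{mmse}(s|s^{(t)})/V$ are uniformly bounded and nonincreasing. On a subsequence, they converge at all positive rationals to a function $f$. Let $u=s^{(t)}$, where $t\to0$ so slowly that $\operatorname{mmse}(s|u)/V\to f(0+)$. By (F4), $\mathcal I\{s;u\}=o(V)$.

If $\mathcal I\{s;w|u\}=o(V)$, then (2) gives $\operatorname{mmse}(s|u,w)\ge Vf(2\tau)-o(V)$ for every rational $\tau>0$. Letting $\tau\to0$ shows that
$$\|E\{s|u,w\}-E\{s|u\}\|^2=o(V).\tag{4}$$

For $l\ne l'$, we have
$$\mathcal I\{y_l;y_{l'}|u\}\le T(G)+\mathcal I\{s;u\}=o(V).$$
Let $\tau\to0$ so slowly that this quantity is $o(\tau V)$. By (F4), the observation $w=y_l^{(\tau)}$ qualifies for (4). Thus (2) and (4) give
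$$\operatorname{mmse}(y_l|u,y_{l'})\ge\operatorname{mmse}(y_l|u,w)-o(V)=\operatorname{mmse}(y_l|u)-o(V).$$

Let a tilde denote subtraction of the conditional mean given $u$. The last display says that $\|E\{\tilde y_l|u,y_{l'}\}\|^2=o(V)$. Therefore $E\langle\tilde y_l^{[k]},\tilde y_{l'}^{[k]}\rangle=o(V)$ for every $k$.

The sources remain independent given $u$, so the matrices $V^{-1}E\{\tilde S^{[k]}\tilde S^{[k]\mathsf T}\}$ are diagonal. On a subsequence, they converge to matrices $\Lambda^{[k]}$. By (F1) and (F3),
$$\mathcal H\{s_n^{[k]}|u\}\ge\tfrac V2\log(2\pi e/c)-o(V).$$
The Gaussian maximum entropy bound then gives $\Lambda^{[k]}\succeq I/c$.

We have shown that $G^{[k]}\Lambda^{[k]}G^{[k]\mathsf T}$ is diagonal. Fixed rescalings of the source rows and output rows therefore make every $G^{[k]}$ orthogonal. These rescalings preserve $T$ and only change $c$ and $D$. We assume from now on that $G$ is orthogonal.

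**Step 2: Linearization of the score.** Let $Q_n$ be the coordinate projector onto source $n$, and let $P_l=G^{\mathsf T}Q_lG$. Put $x=s+\sqrt t z$. Denote its score by $\phi=(\phi_1,\dots,\phi_N)$ and its Fisher matrix by $\Gamma=\oplus_n\Gamma_n$. Define
$$\psi=\sum_lE\{P_l\phi\,|\,P_lx\}.$$

Let $T_t$ be the excess cost with $x$ in place of $s$. The blocks of $Gz$ are independent, so data processing gives $0\le T_t\le T(G)$. By (F1) and (F2),
$$-2\,\frac{dT_t}{dt}=\|\phi\|^2-\|\psi\|^2=\|\phi-\psi\|^2.$$
Fix $\eta>0$. For each model we can choose $t\in[\eta,2\eta]$ so that
$$\|\phi-\psi\|^2\le2T(G)/\eta=o(V).\tag{5}$$
Note that $\Gamma\preceq I/\eta$ and $\operatorname{tr}\Gamma_n\le cV$.

Appendix B constructs a linear operator $\mathcal R$, a normalized Jacobian with respect to $z$, which satisfies
$$\|\mathcal Rf\|^2=\operatorname{mmse}(f|s).\tag{6}$$
By the properties listed there, $U=\mathcal R\phi$ is block diagonal, its blocks $U_n$ are independent, and $EU=\sqrt t\,\Gamma$. Also, $\mathcal R\psi=\sum_lP_l(\mathcal R\psi)P_l$ commutes with every $P_l$. From (5), (6), and Jensen's inequality,
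$$\|P_lU-UP_l\|^2=o(V),\qquad|P_l\Gamma-\Gamma P_l|^2=o(V).\tag{7}$$

For $m\ne n$, the $(m,n)$ block of $P_l$ is
$$B=I_V\otimes\operatorname{Diag}(d_1,\dots,d_K),\qquad d_k=g_{l,m}^{[k]}g_{l,n}^{[k]}.$$
The corresponding block of $P_lU-UP_l$ is $BU_n-U_mB$. Independence splits its squared norm into three terms, so
$$\|B(U_n-\sqrt t\,\Gamma_n)\|^2+\|(U_m-\sqrt t\,\Gamma_m)B\|^2+t\,|B\Gamma_n-\Gamma_mB|^2=o(V).\tag{8}$$

Call the source row $(n,k)$ *mixed* if $0<|g_{l,n}^{[k]}|<1$ for some $l$. By orthogonality, this means that $d_k\ne0$ for some $l$ and some $m\ne n$. Let $\Pi$ be the coordinate projector onto the mixed rows. The coordinate vectors of an unmixed row are eigenvectors of every $P_l$, so $\Pi$ commutes with every $P_l$.

Define the remainder
$$r=\Pi(\Gamma x-\phi).$$
It is bounded, and its source blocks are independent. Since $\mathcal Rr=\Pi(\sqrt t\,\Gamma-U)$, equations (6) and (8) give $\operatorname{mmse}(r|s)=o(V)$.

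**Step 3: The remainder is negligible.** For each fixed $\lambda$, data processing and (F4) give
$$\iota_\lambda(r)\le\mathcal I\{s;x\}+\tfrac\lambda2\operatorname{mmse}(r|s)\le\frac{Nc}{2\eta}V+o(V).\tag{9}$$
The leading constant does not depend on $\lambda$. Furthermore,
$$P_lr=\Pi(\Gamma P_lx-P_l\psi)+\Pi(P_l\Gamma-\Gamma P_l)x-\Pi P_l(\phi-\psi).$$
The first term is a function of $P_lx$. The other two are negligible by (5), (7), and Lemma 1. Summing over the other outputs shows likewise that $(I-P_l)r$ is a function of $(I-P_l)x$ plus a negligible vector. Finally,
$$\mathcal I\{P_lx;(I-P_l)x\}\le T_t=o(V).$$
These are the hypotheses of Lemma 4 below, which shows that $r$ is negligible.

**Step 4: Construction of the shifts.** Since $G$ is nonseparating, we can fix $l$ and $m\ne n$ with $B\ne0$. Let $\alpha=\{k:d_k\ne0\}$ and $D=\operatorname{Diag}(\operatorname{sign}d_k)_{k\in\alpha}$. These choices do not depend on $\eta$.

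Write $\approx$ for equality up to $o(\sqrt V)$ in Frobenius norm. The last term of (8) and its transpose give, for the $V\times V$ blocks,
$$d_k\Gamma_n^{[k,k']}\approx d_{k'}\Gamma_m^{[k,k']},\qquad d_{k'}\Gamma_n^{[k,k']}\approx d_k\Gamma_m^{[k,k']}.$$
If $|d_k|\ne|d_{k'}|$, both blocks are $\approx0$. If $|d_k|=|d_{k'}|\ne0$, they agree approximately up to the sign of $d_kd_{k'}$.

Multiply the $\alpha$-rows of source $m$ by the signs in $D$, and let $\Omega_j$ be the $(\alpha,\alpha)$ block of $\Gamma_j$, for $j\in\{m,n\}$. Then $\Omega_m\approx\Omega_n$, and the $(\alpha,\alpha^c)$ blocks of $\Gamma_m$ and $\Gamma_n$ are $\approx0$. Set
$$\Omega_0=\Omega_n+\big((\Omega_m-\Omega_n)^2\big)^{1/2}.$$
Then $\Omega_0\succeq\Omega_j$ and $\Omega_0\approx\Omega_j$ for both $j$, and $|\Omega_0|_{\rm op}\le2/\eta$. By Step 3 and Lemma 1, both vectors
$$e_j=\Omega_0x_{j,\alpha}-\phi_{j,\alpha}$$
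are negligible.

Let $\lambda\to\infty$ so slowly that $\lambda\,\iota_1(e_j)=o(V)$ for both $j$. Define
$$\Omega=\Omega_0+\lambda^{-1/2}I,\qquad R=\Omega^{-1},\qquad M_j=\Omega^{-1}e_j^{(\lambda)}.$$
Then $\mathcal I\{S_j;M_j\}\le\iota_\lambda(e_j)=o(V)$.

We now drop the index $j$. If $z'$ is the noise in $e^{(\lambda)}$, then
$$\Omega(x_\alpha-M)=\phi_\alpha+\lambda^{-1/2}(x_\alpha-z').$$
We have $\|\Omega^{-1/2}\phi_\alpha\|^2\le|\alpha|V$, $|\Omega^{-1/2}|_{\rm op}\le\lambda^{1/4}$, and $\operatorname{tr}\Omega\le cV+o(V)$. Since $s=x-\sqrt t z$, it follows that
$$\|\Omega^{1/2}(s_\alpha-M)\|\le\sqrt{|\alpha|V}+\sqrt{2\eta cV}+o(\sqrt V).\tag{10}$$

By (F2), the noise raises the entropy of a source by at most $\eta cV$, and it does not lower the entropy of the $\alpha^c$-part. With (F3), this gives
$$\mathcal H\{s_\alpha|s_{\alpha^c}\}\ge\mathcal H\{x_\alpha|x_{\alpha^c}\}-\eta cV\ge\tfrac12\log\det(2\pi eR)-\eta cV.\tag{11}$$
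Conditioning also on $M$ lowers the left side by $o(V)$. By (10) and (11), the relative entropy term of Definition 1 is
$$-\mathcal H\{s_\alpha|s_{\alpha^c},M\}+\tfrac12\log\det(2\pi R)+\tfrac12\|\Omega^{1/2}(s_\alpha-M)\|^2\le\big(2\eta c+\sqrt{2\eta cK}\big)V+o(V).$$
The same $R$ serves both sources, and $\eta$ is arbitrary. Hence $\Delta(m,n,\alpha,D)=o(V)$ along the subsequence. ∎

It remains to justify Step 3. The bound (9) alone would allow $r$ to be a codeword of positive rate, and we must exclude this possibility.

Call a bounded vector *saturating* if $\sup_\lambda\limsup\iota_\lambda/V<\infty$. Consider finitely many bounded linear images of such a vector. On a subsequence, the finite limits
$$h(x)=\lim_{\lambda\to\infty}\lim\ \iota_\lambda(x)/V\qquad(\lambda\text{ an integer})$$
exist for all tuples $x$ of these images. By Lemma 1, $h(x)\le h(y)$ whenever $x$ is a bounded linear image of $y$.

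For disjoint tuples, put
$$i(x;y|w)=h(x,w)+h(y,w)-h(x,y,w)-h(w).$$
Because $\iota_\lambda(x)$ is $\mathcal H\{x^{(\lambda)}\}$ minus the entropy of the noise, this is the iterated limit of $\mathcal I\{x^{(\lambda)};y^{(\lambda)}|w^{(\lambda)}\}/V$. So $i$ is nonnegative and obeys the chain rule.

**Lemma 3.** *Let $(\xi,\xi',\zeta)$ be saturating, with $\xi'$ independent of $(\xi,\zeta)$. Let $\chi=a\xi+b\xi'$, where the matrices $a$, $a^{-1}$, and $b$ have bounded operator norms. If $i(\xi;\chi|\zeta)=0$, then $h(\xi,\zeta)=h(\zeta)$.*

*Proof.* For $\lambda\ge1$, put $x=\xi^{(\lambda)}$, $w=\chi^{(\lambda)}$, and $u=\zeta^{(\lambda)}$. Let $\epsilon_t=x-E\{x|u,x^{(t)}\}$. Below, $C$ denotes constants independent of $\lambda$, $t$, and the model.

The vector $\epsilon_t$ has mean zero and is independent of $\xi'$ and of the noise in $w$. Therefore
$$E\langle\epsilon_t,a^{-1}w\rangle=E\langle\epsilon_t,\xi\rangle\ge\|\epsilon_t\|^2-CV/\sqrt\lambda.$$
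The left side is at most $\sqrt{CV}\,\|E\{\epsilon_t|u,w,x^{(t)}\}\|$. The square of this last norm is the integrand of (1). Since $\|\epsilon_t\|$ is nonincreasing in $t$,
$$\tau\big(\|\epsilon_\tau\|^2/V-C/\sqrt\lambda\big)_+^2\le C\,\mathcal I\{x;w|u\}/V.$$
Thus $\lim_{\lambda\to\infty}\limsup\|\epsilon_\tau\|^2/V=0$ for every $\tau>0$. The same holds for $\operatorname{mmse}(\xi|u,x^{(\tau)})/V$, because $\|x-\xi\|^2\le CV/\lambda$.

For $\mu\le\lambda$, the chain rule and (F4) give
$$\iota_\mu(\xi,\zeta)\le\iota_\lambda(\zeta)+\mathcal I\{\xi;\xi^{(\mu)}|u\}\le\iota_\lambda(\zeta)+\mathcal I\{x;x^{(\tau)}|u\}+\tfrac\mu2\operatorname{mmse}(\xi|u,x^{(\tau)}).$$
The middle term on the right is at most $C\tau V$. Divide by $V$ and take the limit along the sequence. Then let $\lambda\to\infty$, $\tau\to0$, and $\mu\to\infty$, in that order. This gives $h(\xi,\zeta)\le h(\zeta)$. The reverse inequality holds by monotonicity. ∎

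**Lemma 4.** *Let $G$ be orthogonal, and let $r$ be saturating with independent source blocks. Suppose that, for each $l$, the vectors $P_lr$ and $(I-P_l)r$ differ by negligible vectors from a pair with mutual information $o(V)$. Then every mixed row of $r$ is negligible.*

*Proof.* Fix $l$ and $n$. Let $\xi$ collect the rows $(n,k)$ of $r$ with $0<|g_{l,n}^{[k]}|<1$. It suffices to prove $h(\xi)=0$ on any subsequence where the limits below exist.

For each such $k$, write row $l$ of $G^{[k]}$ as $a_k\mathbf e_n+b_k\mathbf e'_k$. Here $\mathbf e_n$ is the $n$th basis vector, $\mathbf e'_k\perp\mathbf e_n$ is a unit vector, and $a_kb_k\ne0$. Let $\xi'$ collect the components of $r$ along the $\mathbf e_k'$. With the corresponding diagonal matrices $a$ and $b$, put
$$\chi=a\xi+b\xi',\qquad\chi'=-b\xi+a\xi'.$$

On the orthogonal complement of these planes, $Q_n$ and $P_l$ commute. Let $\zeta_{pq}$ be the component of $r$ in the joint eigenspace where $Q_n=p$ and $P_l=q$. Let $\zeta$ be the tuple of these four components, some of which may be empty.

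The independence of $Q_nr$ and $(I-Q_n)r$ gives
$$i(\xi,\zeta_{11},\zeta_{10}\,;\,\xi',\zeta_{01},\zeta_{00})=0.\tag{12}$$
The hypothesis on $P_l$, with Lemma 1 and data processing, gives
$$i(\chi,\zeta_{11},\zeta_{01}\,;\,\chi',\zeta_{10},\zeta_{00})=0.\tag{13}$$
In particular, $i(\xi;\xi'|\zeta)=i(\chi;\chi'|\zeta)=0$.

Any two of $\xi,\xi',\chi,\chi'$ determine the other two by bounded linear maps. So $h(\cdot,\cdot,\zeta)$ has the same value for all six pairs. Expanding the definition of $i$, we obtain
$$i(\xi;\chi|\zeta)+i(\xi';\chi'|\zeta)=i(\xi;\xi'|\zeta)+i(\chi;\chi'|\zeta)=0.$$
Hence $i(\xi;\chi|\zeta)=0$. In the same way, $i(\xi;\chi'|\zeta)=0$.

The chain rule, (12), and (13) now give
$$i(\xi;\chi|\zeta_{11})\le i(\xi;\zeta_{01},\zeta_{00}|\zeta_{11})+i(\zeta_{10};\chi|\zeta_{11},\zeta_{01},\zeta_{00})+i(\xi;\chi|\zeta)=0.$$
Exchanging $P_l$ and $I-P_l$ gives $i(\xi;\chi'|\zeta_{10})=0$. By Lemma 3,
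$$h(\xi,\zeta_{11})=h(\zeta_{11}),\qquad h(\xi,\zeta_{10})=h(\zeta_{10}).$$
Finally, $i(\zeta_{11};\zeta_{10}|\xi)\ge0$ and monotonicity imply
$$h(\xi)\le h(\xi,\zeta_{11})+h(\xi,\zeta_{10})-h(\zeta_{11},\zeta_{10})=i(\zeta_{11};\zeta_{10}).$$
The right side is zero by (13). ∎

## VI. Lower Bounds on the Objective

Theorem 1 applies to arbitrary sequences of models, so it has a uniform form. Let $\Delta_*$ be the infimum of $\Delta(m,n,\alpha,D)$ over all its arguments.

**Theorem 2 (Uniform Lower Bound).** *Let $c,\gamma>0$, and let $\mathcal G$ be a compact set of invertible nonseparating $G$. There is $\varepsilon>0$ such that, for every $V$ and every $c$-regular model,*
$$\Delta_*\ge\gamma V\quad\Longrightarrow\quad T(G)\ge\varepsilon V\quad\text{for all }G\in\mathcal G.$$

*Proof.* Otherwise there are models with $\Delta_*\ge\gamma V$ and matrices $G_j\to G\in\mathcal G$ with $T(G_j)=o(V)$. The outputs have Fisher information $O(V)$ uniformly on $\mathcal G$. By (F2),
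$$\mathcal H\{Y_n\}=\iota_\lambda(Y_n)+\tfrac{KV}2\log(2\pi e/\lambda)+O(V/\lambda).$$
Since $(G_j-G)S$ is negligible, Lemma 1 gives $\limsup|T(G_j)-T(G)|/V=O(1/\lambda)$ for every $\lambda$. Thus $T(G)=o(V)$, which contradicts Theorem 1. ∎

By (3), some rotation through $\pi/4$ has cost at most $\Delta_*$ plus an arbitrarily small amount. A hypothesis of this form is therefore necessary.

### A. Special Cases

For sub-Gaussian sources the shifts are unnecessary, and the original condition of [1] is stable in relative entropy per sample.

**Theorem 3 (Sub-Gaussian Sources).** *Suppose in addition that $E\exp\langle v,S_n\rangle\le\exp(c|v|^2/2)$ for all $n$ and all $v\in\mathbb R^{K\times V}$. Then Theorems 1 and 2 remain true when Definition 1 is restricted to $M=0$.*

*Proof.* Only Step 4 changes. The variational formula for relative entropy gives $\|E\{S|M\}\|^2\le2c\,\mathcal I\{S;M\}=o(V)$. The conditional mean minimizes every quadratic loss, and $|\Omega|_{\rm op}=O(1)$ for fixed $\eta$. Hence
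$$\|\Omega^{1/2}s_\alpha\|^2\le\|\Omega^{1/2}(s_\alpha-M)\|^2+o(V).$$
So (10) also holds with $M=0$. Combine it with (11) as before. ∎

The second case is $K=1$ with a single output, where we omit $\alpha$ from the notation. For $a^2+b^2=1$, the Shannon-Stam inequality [20] states that independent vectors $s_1,s_2\in\mathbb R^V$ satisfy
$$\mathcal E=\mathcal H\{as_1+bs_2\}-a^2\mathcal H\{s_1\}-b^2\mathcal H\{s_2\}\ge0.$$
Put $\Delta'=\inf_R[\delta(s_1,R)+\delta(s_2,R)]$.

**Theorem 4 (Shannon-Stam Stability in Every Dimension).** *Fix $c,\gamma>0$ and $a,b$ with $ab\ne0$. There is $\varepsilon>0$ such that, for every $V$ and all independent $c$-regular $s_1,s_2$,*
$$\mathcal E\le\Delta',\qquad\text{and}\qquad\Delta'\ge\gamma V\ \Longrightarrow\ \mathcal E\ge\varepsilon V.$$

*Proof.* The deficits of $as_1+bs_2$ and $-bs_1+as_2$ are nonnegative, and their sum is the excess cost of a rotation. So (3) gives $\mathcal E\le\Delta'$.

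For the other assertion, take any sequence with $\mathcal E=o(V)$. Put $x_j=s_j+\sqrt t z_j$ and $y=ax_1+bx_2$. Let $\psi=E\{a\phi_1+b\phi_2|y\}$ be the score of $y$. By (F2), the deficit $\mathcal E_t$ of $x_1,x_2$ has derivative $-\frac12\|a\phi_1+b\phi_2-\psi\|^2$. Hence $\mathcal E_t\le\mathcal E$, and this squared norm is $o(V)$ for some $t\in[\eta,2\eta]$.

The matrix $\mathcal R\psi$ has the form $[aU',bU']$, while $\mathcal R(a\phi_1+b\phi_2)=[aU_1,bU_2]$. Thus $\|U_1-U_2\|^2=o(V)$, which gives (8) with $B=I$. As in (9), the pair of remainders $r_j=\Gamma_jx_j-\phi_j$ is saturating. Moreover, $\chi=ar_1+br_2$ differs by a negligible vector from $\Gamma_1y-\psi$, which is a function of $y$.

Let $w=(r_1^{(\lambda)},r_2^{(\lambda)})$. The last observation gives $\mathcal I\{\chi;\chi^{(\lambda)}|y\}=o(V)$. Since $\chi^{(\lambda)}$ can be formed from $w$,
$$\mathcal I\{y;w\}\ge\iota_\lambda(\chi)-o(V).$$
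The Shannon-Stam inequality, applied conditionally on $w$, gives
$$\mathcal I\{y;w\}\le\mathcal E_t+a^2\iota_\lambda(r_1)+b^2\iota_\lambda(r_2).$$
Therefore $h(\chi)\le a^2h(r_1)+b^2h(r_2)$, on any subsequence where these limits exist.

On the other hand, $h(r_j,\chi)=h(r_1)+h(r_2)$ for both $j$. So
$$i(r_1;\chi)=h(\chi)-h(r_2)\ge0,\qquad i(r_2;\chi)=h(\chi)-h(r_1)\ge0.$$
Both quantities must then vanish. Lemma 3, with $\zeta$ empty, shows that $r_1$ and $r_2$ are negligible. Step 4 yields $\Delta'=o(V)$, as required. ∎

## VII. Example: The Objective Versus the iCRLB

We now show that the shifts are needed in general, and that neither the iCRLB nor any statistic of bounded order can detect this need.

Fix an integer $L\ge2$ and $\rho>0$. Let $\nu_1,\dots,\nu_N$ be zero-mean laws on $\mathbb R^K$ whose coordinates have variance $\rho$. Choose measurable maps $f_n:\mathbb R/\mathbb Z\to\mathbb R^K$ that send the uniform law to $\nu_n$. Choose $\omega_n$ so that $1,\omega_1,\dots,\omega_N$ are rationally independent. With independent uniform phases $\theta_{n,j}$ and independent standard Gaussian noise, define
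$$s_n(v)=q_n(v)+z_n(v),\qquad q_n(v)=f_n\Big(\omega_n\tbinom vL+\sum_{j=0}^{L-1}\theta_{n,j}\tbinom vj\Big).\tag{14}$$
The phases follow the skew shift studied by Furstenberg [22].

**Theorem 5.** *The sources (14) are $K(1+\rho)$-regular, jointly stationary, and jointly ergodic. Moreover:*

1. *Any $L$ distinct samples of source $n$ are independent, each with law $\nu_n*\mathcal N(0,I_K)$.*
2. *The iCRLB of [1] on the interference to source ratio $\mathrm{ISR}_{m,n}$ is*
$$\frac KV\left(\frac{1+\rho}{\rho(2+\rho)}+o(1)\right).\tag{15}$$
*No temporally white signals with entries of variance $\rho$, in the same noise, give a smaller leading constant.*
3. *$T(G)=o(V)$ uniformly over all orthogonal $G^{[1]},\dots,G^{[K]}$.*

*Proof.* Regularity follows from (F1). A time shift acts by $\theta_{n,j}\mapsto\theta_{n,j}+\theta_{n,j+1}$, with $\theta_{n,L}=\omega_n$, and this map preserves the uniform law. The frequency of a character has an infinite orbit unless the character involves only the $\theta_{n,L-1}$. On those coordinates the map is an ergodic rotation. So invariant square-integrable functions are constant. Adding independent white noise preserves ergodicity.

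*Part 1.* For distinct $v_1,\dots,v_L$, the integer matrix $\big[\binom{v_i}j\big]$, $0\le j<L$, is nonsingular. It therefore maps the uniform law on the $L$-torus to itself.

*Part 3.* We first show that $q=(q_1,\dots,q_N)$ is negligible. Suppose that the $f_n$ are Lipschitz, and round each phase to accuracy $V^{-L}$. The rounded phases have entropy $O(\log V)$, and they determine $q$ with total squared error $O(1/V)$. The chain rule and (F4) give $\iota_1(q)=O(\log V)$. For general $f_n$, approximate in $L^2$ by Lipschitz functions and use Lemma 1 to get $\iota_1(q)=o(V)$.

For orthogonal $G$, the noise $Gz$ is again standard Gaussian. Hence
$$T(G)=\sum_l\iota_1\big((Gq)_l\big)-\sum_n\iota_1(q_n)\le N\iota_1(q)=o(V).$$

*Part 2.* The bound of [1, Section VIII] is
$$V^{-1}\operatorname{tr}\big[(\mathcal K_{m,n}-\mathcal K_{n,m}^{-1})^{-1}\big].$$
For temporally white sources, $\mathcal K_{m,n}$ is the Hadamard product $\bar\Gamma_m\circ C_n$. Here $C_n$ is the covariance of one sample, and $\bar\Gamma_m=V^{-1}E\{\Phi_m\Phi_m^{\mathsf T}\}\preceq I_K$. The Schur product theorem gives $\mathcal K_{m,n}\preceq(1+\rho)I_K$, so the leading constant is never smaller than that in (15).

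For the sources (14), (F1) and (F4) give
$$\operatorname{tr}(I_K-\bar\Gamma_m)=\operatorname{mmse}(q_m|S_m)/V\le2\iota_1(q_m)/V\to0.$$
Thus $\mathcal K_{m,n}\to(1+\rho)I_K$, which proves (15). ∎

For a concrete case, let each $\nu_n$ be uniform on the two vectors $\pm\sqrt\rho\,\mathbf 1_K$. Every source entry is then non-Gaussian, and any two rows of a source are correlated. The separation and alignment conditions of [1, Theorems 1 and 2] both hold. Also, since $q$ is negligible and white, the defect with $M=0$ is at least $\frac V2\log(1+\rho)-o(V)$ for every $\alpha$ and $R$.

Nevertheless, every orthogonal mixture and every misalignment is a global minimum of $\mathcal C_{\rm IVA}$. This leaves the FIM calculation of [1] intact. It does show that a vanishing mutual information rate need not imply independence, as is assumed in the proof of [1, Theorem 2].

Sources with independent samples and these same marginals have a positive excess rate at every nonseparating $G$, by the Darmois-Skitovich theorem. By Part 1, they agree with (14) on every set of $L$ samples. The joint laws of boundedly many samples therefore cannot decide whether the objective separates the sources.

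## VIII. Conclusion

The identification conditions of [1] carry over to the entropy rate objective once Gaussianity is measured per sample and modulo shifts of vanishing information rate. The resulting condition is necessary and sufficient for all sources with bounded power and Fisher information per sample. The shifts are unnecessary for sub-Gaussian sources. In general, they can make the objective flat even when the iCRLB is as small as the noise allows.

Our constants $\varepsilon$ come from a limiting argument and are not explicit. We do not know whether $\varepsilon$ can be taken proportional to $\gamma$, which would match (3). The results also concern the population objective. It remains to determine how quickly the memory of an entropy estimator may grow with $V$ before the flatness in Theorem 5 affects separation.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The observation $(Bx)^{(\lambda)}$ can be simulated from $x^{(\lambda|B|_{\rm op}^2)}$ by applying $B$ and adding Gaussian noise. Data processing gives the first inequality.

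For $0<\theta<1$, the sum $x^{(\lambda/\theta)}+y^{(\lambda/(1-\theta))}$ is a version of $(x+y)^{(\lambda)}$. The two noises are independent. Data processing and concavity therefore give
$$\iota_\lambda(x+y)\le\iota_{\lambda/\theta}(x)+\iota_{\lambda/(1-\theta)}(y)\le\frac{\iota_\lambda(x)}\theta+\frac{\iota_\lambda(y)}{1-\theta}.$$
Optimizing over $\theta$ proves the second inequality. The bound $\iota_\lambda(x)\le\lambda\|x\|^2/2$ then gives all the assertions except the last.

For the last one, split the singular values of $B$ at a threshold $\tau\to0$ chosen so that $|B|^2/\tau^2=o(V)$. The small singular values contribute a vector with squared norm $o(V)$. The others contribute a bounded vector in a deterministic subspace of dimension $d=o(V)$. By the maximum entropy bound, that vector has $\iota_1\le\frac d2\log(1+CV/d)=o(V)$. ∎

*Proof of Lemma 2.* By (F4), half of the integral in (1) equals
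$$\mathcal I\{x;x^{(\tau)}|u\}-\mathcal I\{x;x^{(\tau)}|u,w\}=\mathcal I\{w;x^{(\tau)}|u\}\le\mathcal I\{w;x|u\}.$$
The integrand is at least $\operatorname{mmse}(x|u,x^{(\tau)})-\operatorname{mmse}(x|u,w)$, which gives (2). ∎

## Appendix B: The Normalized Jacobian

Let $f(s,z)$ be a square-integrable random vector, with $z$ standard Gaussian and independent of $s$. For fixed $s$, write $f=\sum_{j\ge0}f_j$, where $f_j$ is the Hermite component of total degree $j$ in $z$. Define
$$\mathcal Rf=\sum_{j\ge1}j^{-1/2}\,\nabla_zf_j.$$
The Jacobians $\nabla_zf_j$ are mutually orthogonal, and $\|\nabla_zf_j\|^2=j\|f_j\|^2$. Since $f_0=E\{f|s\}$, this proves (6). We also use the following properties.

- For deterministic $B$, we have $\mathcal R(Bf)=B\,\mathcal Rf$ and $\mathcal R(Bz)=B$.
- Only the term $j=1$ has a nonzero mean, so $E\,\mathcal Rf=E\{fz^{\mathsf T}\}$. For the score of $s+\sqrt t z$, this equals $\sqrt t\,\Gamma$ by (F1).
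- If $f$ depends on $z$ only through $Pz$, for an orthogonal projector $P$, then so does every $f_j$. Hence $\mathcal Rf=(\mathcal Rf)P$.
- If $f$ depends only on $(s_n,z_n)$, then so does $\mathcal Rf$.
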